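\documentclass[journal,10pt,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Exact and the Smoothed Complexity of the Weighted Fused Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bento, Furmaniak and Ray showed that the solution path of the weighted 1D fused lasso on $n$ variables has $\Theta(n^2)$ linear segments in the worst case. We prove that the maximum is exactly $(n-1)^2+1$. We then show that most weights give a smaller exponent. If the weights are independent, lie in $[0,1]$ and have densities at most $\phi$, then with high probability the path has $\mathcal{O}(\phi^{1/3}n^{4/3})$ segments for all inputs simultaneously. This is tight for every $1\le\phi\le n^2$. In particular, for uniformly distributed weights the worst input gives $\Theta(n^{4/3})$ segments.
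\end{abstract}

\section{Introduction}

The \emph{weighted 1-D fused lasso} (W1FL) is the instance of the generalized lasso \cite{TT} given by
\begin{equation}\label{eq:w1fl}
\underset{x\in\mathbb{R}^n}{\text{minimize}}\;\frac12\sum_{k=1}^n(x_k-y_k)^2+\gamma\sum_{k=1}^{n-1}\alpha_k|x_{k+1}-x_k|,
\end{equation}
where $y\in\mathbb{R}^n$ is the input, $\alpha_k\ge0$ are the weights and $\gamma\ge0$. Unit weights give the ordinary fused lasso (1FL). For a single $\gamma$, taut string methods solve \eqref{eq:w1fl} in linear time \cite{DK,DuK}.

To tune $\gamma$, one often computes the minimizer $x^*(\gamma)$ for all $\gamma\ge0$. This \emph{solution path} is continuous and piecewise linear, with finitely many segments \cite{TT}, and homotopy algorithms \cite{Hoe,TT} visit these one by one. Let $T=T(\alpha,y)$ be the number of maximal intervals of $[0,\infty)$ on which $x^*$ is affine, and let
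\[
T_{\max}(\alpha)=\max_{y\in\mathbb{R}^n}T(\alpha,y).
\]

For 1FL, neighboring variables that become equal (``fuse'') stay equal, so $T\le n$ \cite{FHHT,TT}. Lu \cite{Lu} extends the fusing property to other convex losses. For the lasso with $p$ variables, Mairal and Yu \cite{MY} found the exact worst case, $(3^p+1)/2$ segments, and Li and Singer \cite{LS} proved a polynomial bound for a fixed response and a design perturbed by Gaussian noise.

The work closest to ours is that of Bento, Furmaniak and Ray \cite{BFR}. In W1FL, variables can also ``un-fuse'', and they proved that the worst case is $T=\Theta(n^2)$. Their proofs place it between about $n^2/2$ and $4n^2$. In experiments with uniform weights and Gaussian inputs they saw linear growth. They asked which conditions give a linear bound, and how likely such conditions are under stochastic models.

$\bullet$ We sharpen their theorem in two ways. First, for every $n\ge2$,
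\[
\max_\alpha T_{\max}(\alpha)=(n-1)^2+1
\]
(Theorems \ref{th:upper} and \ref{th:attained}). Second, for independent weights in $[0,1]$ with densities at most $\phi$, with high probability
\[
T_{\max}(\alpha)=\mathcal{O}(\phi^{1/3}n^{4/3}),
\]
and this order is attained for every $\phi\in[1,n^2]$ (Theorems \ref{th:random_upper} and \ref{th:random_lower}). This is the bounded-density model of smoothed analysis \cite{ST,BV}, except that the input is not perturbed and may be chosen after the weights are drawn. Thus uniform weights alone lower the exponent from $2$ to $4/3$, but do not give a linear bound.

\section{Main results}

We work with the known taut string form of W1FL \cite{DK,DuK,BFR}, whose short proof is recalled in the Supplementary Material. Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$ and $\alpha_0=\alpha_n=0$. The weights are \emph{positive} if $\alpha_k>0$ for all $k\in[n-1]$. Fix any $Y_0\in\mathbb{R}$ and put $Y_k=Y_0+y_1+\dots+y_k$.

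\begin{theorem}\label{th:string}
For $x\in\mathbb{R}^n$, let $w_k=Y_0+x_1+\dots+x_k$, and let $s_k=\operatorname{sign}(x_{k+1}-x_k)$ for $k\in[n-1]$. Then $x=x^*(\gamma)$ if and only if $|w_k-Y_k|\le\gamma\alpha_k$ for $0\le k\le n$, and $w_k=Y_k+s_k\gamma\alpha_k$ whenever $s_k\ne0$.
\end{theorem}

From now on, $w_k$ and the \emph{signs} $s_k$ are those of $x^*(\gamma)$, and $s_0=s_n=0$. We think of $\gamma$ as time and use the following notation.
\begin{itemize}[leftmargin=*]
\item \emph{Gate} $k$ is the vertical segment with ends $k^\pm=(k,Y_k\pm\gamma\alpha_k)$. The \emph{string} is the polygonal line through the points $(k,w_k)$. It meets every gate.
\item The \emph{corners} are $0$, $n$, and the indices with $s_k\neq0$. If $s_k=1$, the string has a strictly convex bend at $k^+$. If $s_k=-1$, it has a strictly concave bend at $k^-$.
\item A \emph{block} is a pair $(i,j)$ of consecutive corners. Its \emph{line} is the line that contains the string over $[i,j]$. This line meets gates $i,\dots,j$, and passes through an end of gate $i$ and an end of gate $j$.
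\item Given $i<k<j$ and a vector $z$, we write $f=\frac{j-k}{j-i}$, $\bar f=1-f$ and $\Delta_{ikj}(z)=fz_i+\bar fz_j-z_k$.
\item A pair $0\le i<j\le n$ is a \emph{valley} if $\Delta_{ikj}(\alpha)>0$ for some $i<k<j$. The number of valleys is $v(\alpha)$.
\end{itemize}

We need four observations. The second and third are versions of observations in \cite{BFR}. Lemmas \ref{le:semicontinuous} and \ref{le:generic}, which deal with degenerate instances, are in the Supplementary Material.

{\bf 1)} Gates grow with $\gamma$, so a fixed line that meets a gate meets it at all later times. Replacing $Y$ by $-Y$ reverses all signs. Adding an affine function of $k$ to $Y$ adds it to $w$ and changes no sign.

{\bf 2)} Let the weights be positive. By Lemma \ref{le:generic}, there is a dense set of \emph{generic} inputs for which the signs change at finitely many times $\gamma>0$, called \emph{events}, and each event has the following form. The string passes through a gate end $k^s$, $s=\pm1$, with $k$ strictly inside a block $(i,j)$. The function
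\begin{equation}\label{eq:h}
h(\gamma)=\Delta_{ikj}(Y)+\gamma\,(fs_i\alpha_i+\bar fs_j\alpha_j-s\alpha_k)
\end{equation}
vanishes at the event and is not constant. Near the event, $s_k=s$ where $sh>0$, $s_k=0$ elsewhere, and the other signs do not change. We call this an event $(i,k,j)$ of sign $s$. Near it, for every $l$,
\begin{equation}\label{eq:local}
w_l(\gamma)=c_l(\gamma)-s\,\tau_l\max\{0,sh(\gamma)\},
\end{equation}
where $c_l$ is affine and $\tau$ is the tent function that equals $1$ at $k$ and $0$ outside $(i,j)$. Between events, $dw_l/d\gamma$ interpolates linearly between the values $s_i\alpha_i$ at the corners. Hence
\begin{equation}\label{eq:lip}
|w_l(\gamma)-w_l(\gamma')|\le\|\alpha\|_\infty|\gamma-\gamma'|.
\end{equation}

{\bf 3)} An event is a \emph{fuse} if $k$ stops being a corner, and an \emph{un-fuse} if $k$ becomes one. At an un-fuse, $sh$ is increasing, that is,
\begin{equation}\label{eq:unfuse}
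s\,(fs_i\alpha_i+\bar fs_j\alpha_j)>\alpha_k.
\end{equation}
So at least one of $s_i,s_j$ equals $s$. We call the un-fuse \emph{right-mixed} if $(s_i,s_j)=(-s,s)$, \emph{left-mixed} if $(s_i,s_j)=(s,-s)$, and \emph{pure} otherwise. At a mixed un-fuse, $0<i<j<n$. At a pure one, the line of the block passes through $i^s$, $k^s$ and $j^s$, because gates $0$ and $n$ are single points.

{\bf 4)} For a generic input, $s_1,\dots,s_{n-1}$ are all non-zero for small $\gamma$, and all zero for large $\gamma$. So if there are $U$ un-fuses, there are $U+n-1$ fuses. By \eqref{eq:local}, every event starts a new segment, and thus
\begin{equation}\label{eq:count}
T=n+2U.
\end{equation}
By Lemma \ref{le:semicontinuous}, a small enough perturbation of $(\alpha,y)$ cannot decrease $T$. For positive weights, it therefore suffices to prove upper bounds for generic inputs.

$\bullet$ We first determine the worst case. As in \cite{BFR}, we charge events to pairs of indices. The following lemma lets us do so without using any pair twice.

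\begin{lemma}\label{le:mixed}
Let the weights be positive and the input generic. If a right-mixed un-fuse $(i,k,j)$ occurs, then $(0,j)$ is never a block, and no other right-mixed un-fuse has the same $j$. Symmetrically, if a left-mixed un-fuse $(i,k,j)$ occurs, then $(i,n)$ is never a block, and no other left-mixed un-fuse has the same $i$. In particular, there are at most $2n$ mixed un-fuses.
\end{lemma}

\begin{proof}
Let a right-mixed un-fuse occur at time $\gamma_1$, and let $\ell$ be the line of its block at that time. By observation 1, we may assume that $s=1$ and $\ell=0$. Then $Y_i=\gamma_1\alpha_i$, $Y_k=-\gamma_1\alpha_k$ and $Y_j=-\gamma_1\alpha_j$. At time $\gamma$, gates $i$, $k$ and $j$ occupy the heights
\[
-\alpha_iG,\qquad\alpha_kG,\qquad\alpha_jG,\qquad\text{where }G=[-\gamma-\gamma_1,\;\gamma-\gamma_1].
\]
If a line $\ell'$ meets gates $i$ and $k$, then $\ell'(j)=(\ell'(k)-f\ell'(i))/\bar f$ lies in $\beta G$, where $\beta=(\alpha_k+f\alpha_i)/\bar f$. By \eqref{eq:unfuse}, $\beta<\alpha_j$. For $\gamma>\gamma_1$, the origin is interior to $G$, so $\beta G$ lies in the interior of $\alpha_jG$. This proves:
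\begin{equation}\label{eq:after}
\text{after $\gamma_1$, no line that meets gates $i$ and $k$ passes through an end of gate $j$.}
\end{equation}

Now consider time $\gamma_1$. Let $m_0$ be the largest corner smaller than $i$ whose sign is not $-1$, possibly $m_0=0$. The string is concave on $[m_0,j]$, vanishes on $[i,j]$ and bends strictly at $i$. So it is negative on $[m_0,i)$. It follows that $m_0^+$, and every $l^-$ with $m_0\le l<i$, is strictly below $\ell$. Let $m\ge m_0$ be the largest index smaller than $i$ with $m^+$ strictly below $\ell$. Then
\begin{equation}\label{eq:meets}
\text{at time $\gamma_1$, the line $\ell$ meets gates $m+1,\dots,j$.}
\end{equation}
For $\gamma\le\gamma_1$, the heights of gates $m$, $i$ and $j$ lie in $(-\infty,0)$, $[0,\infty)$ and $(-\infty,0]$ respectively, so no line meets all three. Together with \eqref{eq:after}, this shows that no pair $(i',j)$ with $i'\le m$ is ever a block. In particular, $(0,j)$ is not.

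Suppose that $(i',k',j)$ is a right-mixed un-fuse, of either sign, at time $\gamma_2$. We have just seen that $i'>m$. By \eqref{eq:meets}, at time $\gamma_1$ the line $\ell$ meets gates $i'$ and $k'$, and it passes through an end of gate $j$. Statement \eqref{eq:after} for the second event gives $\gamma_1\le\gamma_2$. Exchanging the roles of the events gives $\gamma_2\le\gamma_1$, so they are the same event. Reversing the order of the indices gives the left-mixed case.
\end{proof}

\begin{theorem}\label{th:upper}
For all non-negative weights and all inputs,
\[
T\le n+2v(\alpha)\le(n-1)^2+1.
\]
\end{theorem}

\begin{proof}
Adding the concave sequence $\epsilon k(n-k)$ to $\alpha$ makes the weights positive and creates no valley. So, by observation 4, it suffices for the first inequality to prove $U\le v(\alpha)$ for positive weights and generic inputs. We map un-fuses injectively to valleys.

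Map a pure un-fuse $(i,k,j)$ to $(i,j)$. Say it occurs at time $\gamma_1$ and has sign $1$, and let $A=\Delta_{ikj}(\alpha)$. By \eqref{eq:unfuse}, $A>0$, so $(i,j)$ is a valley. By \eqref{eq:h}, $\Delta_{ikj}(Y)=-\gamma_1A$. For $\gamma>\gamma_1$, the line through $i^+$ and $j^+$ passes above $k^+$ by $(\gamma-\gamma_1)A$, and the line through $i^-$ and $j^-$ passes below $k^-$ by $(\gamma+\gamma_1)A$. Neither meets gate $k$. So no later pure un-fuse, of either sign, is mapped to $(i,j)$.

Map a right-mixed un-fuse $(i,k,j)$ to $(0,j)$. This is a valley, since \eqref{eq:unfuse} gives $\alpha_k<\bar f\alpha_j\le(k/j)\alpha_j$. Symmetrically, map a left-mixed un-fuse to $(i,n)$. By Lemma \ref{le:mixed}, and since $0<i<j<n$, the images of mixed un-fuses are distinct. They are never blocks, so they are not images of pure un-fuses. Hence $U\le v(\alpha)$.

It remains to bound $v(\alpha)$. Suppose that $(i,j)$ is not a valley and $j-i\ge2$. Let $e_l$ be the height of $\alpha_l$ above the chord of $\alpha$ from $i$ to $j$, and let $k$ minimize $e_l$ over $i<l<j$. Then $e_i=e_j=0\le e_k\le e_l$ for all such $l$, so neither $(i,k)$ nor $(k,j)$ is a valley. The pair $(0,n)$ is not a valley. Splitting it repeatedly gives a binary tree with $n$ leaves, and hence $2n-1$ distinct pairs that are not valleys. Therefore
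\[
v(\alpha)\le\binom{n+1}{2}-(2n-1)=\binom{n-1}{2},
\]
and $n+2\binom{n-1}{2}=(n-1)^2+1$.
\end{proof}

\begin{remark}
We have $v(\alpha)=0$ exactly when $\alpha_0,\dots,\alpha_n$ is concave. For positive weights, this is the diagonal dominance condition that is known to rule out un-fusing \cite{TT}. Theorem \ref{th:upper} gives a linear bound under the weaker condition $v(\alpha)=\mathcal{O}(n)$.
\end{remark}

The matching example uses the idea of \cite{BFR}: convex weights, and an input that oscillates with exponentially growing amplitude. Identity \eqref{eq:count} lets us count its segments exactly.

\begin{theorem}\label{th:attained}
If the weights are positive and $\alpha_{k+1}-2\alpha_k+\alpha_{k-1}>0$ for all $k\in[n-2]$, for example if $\alpha_k=k^2$ for $k\in[n-1]$, then $T_{\max}(\alpha)=(n-1)^2+1$.
\end{theorem}

\begin{proof}
For a large $M$, take $y_{k+1}-y_k=(-1)^kM^{2k}$, and let $\gamma_r=M^{2r-1}$ for $r\in[n-1]$. We claim that $s_k=(-1)^{\max(k,r)}$ at time $\gamma_r$, for all $k\in[n-1]$. By Theorem \ref{th:string}, it is enough to check that, with these signs, the second difference of $Y_k+s_k\gamma_r\alpha_k$,
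\[
(-1)^kM^{2k}+\gamma_r\,(s_{k+1}\alpha_{k+1}-2s_k\alpha_k+s_{k-1}\alpha_{k-1}),
\]
has sign $s_k$. For $k\ge r$, the first term has sign $s_k$ and size at least $M\gamma_r$, so it dominates. For $k<r$, its size is at most $\gamma_r/M$, and the second term, which equals $s_k\gamma_r(\alpha_{k+1}-2\alpha_k+\alpha_{k-1})$, dominates.

Non-zero signs persist under small perturbations, so the claim also holds for some generic input. For this input, $s_k$ is reversed between $\gamma_r$ and $\gamma_{r+1}$ whenever $k\le r\le n-2$, and each reversal requires an un-fuse at $k$. So $U\ge\binom{n-1}{2}$. Now apply \eqref{eq:count} and Theorem \ref{th:upper}.
\end{proof}

$\bullet$ We next show that a long path forces some convexity in the weights. A function on a finite set of integers is \emph{convex} if the slopes between consecutive points are non-decreasing. Call $K\subseteq[n-1]$ \emph{almost convex} if there is a function $g:K\to[0,\|\alpha\|_\infty]$ such that both $g$ and $g+\alpha$ are convex on $K$. Let $\kappa(L)$ be the largest size of an almost convex set contained in $L$ consecutive integers. It depends only on the weights.

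\begin{theorem}\label{th:kappa}
For positive weights, $T_{\max}(\alpha)\le37\,n\sum_L\kappa(L)$, where the sum is over the powers of two $L=1,2,4,\dots$ that are at most $n$.
\end{theorem}

The idea is that every pure un-fuse can be traced back to one of only $\mathcal{O}(n)$ special events. Take the indices traced to one such event that also un-fuse both earlier and later. Their gate ends are in convex position at two different times, and subtracting the two convex functions gives $\alpha$, up to a factor.

\begin{proof}
Let the input be generic and put $\Sigma=\sum_L\kappa(L)$. Call a pure un-fuse $(i,k,j)$ of sign $1$ a \emph{hit} of $k$. We show that there are at most $8n\Sigma$ hits. By symmetry, the same bound holds for pure un-fuses of sign $-1$. Then Lemma \ref{le:mixed} and \eqref{eq:count} give $T\le n+2(16n\Sigma+2n)\le37n\Sigma$.

\emph{Step 1: openings.} At a time that is not an event, call an index \emph{covered} if it lies strictly inside a block with no end of sign $-1$. An event $(i,m,j)$ is an \emph{opening} in the following two cases.
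\begin{enumerate}[label=(\alph*)]
\item It is a fuse of sign $-1$ with $s_i,s_j\ne-1$. Its \emph{range} is $(i,j)$.
\item It is a mixed un-fuse of sign $1$. Its \emph{range} is whichever of the new blocks $(i,m)$ and $(m,j)$ has both ends of sign $1$.
\end{enumerate}
At the time of an opening, the string is straight over its range. Just before, no index strictly inside the range is covered.

List the signs of the corners from left to right, and count the maximal runs of $-1$. Initially there are at most $n$. A fuse deletes an entry from the list and, by observation 3, an un-fuse inserts an entry next to an equal one. So the count never increases, and each opening of type (a) decreases it. Lemma \ref{le:mixed} bounds those of type (b). In total, there are at most $3n$ openings.

\emph{Step 2: assigning hits to openings.} Consider a hit of $k$ at time $\gamma'$. Let $\gamma_0$ be the smallest time such that $k$ is covered at all non-event times in $(\gamma_0,\gamma')$. Since $k$ is covered just before $\gamma'$, but not for small $\gamma$, the time $\gamma_0<\gamma'$ is that of an event $(i,m,j)$ with $i<k<j$, and $k$ is not covered just before it. We claim that this event is an opening, with $k$ strictly inside its range.

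An event in $(\gamma_0,\gamma')$ that changes the slope of $w_k$ creates or removes an end of the block containing $k$. So it has sign $1$, and \eqref{eq:local} shows that $w_k$ is concave on $[\gamma_0,\gamma']$. The gap $Y_k+\gamma\alpha_k-w_k(\gamma)$ is thus convex there. It vanishes at $\gamma'$ and is positive just before, so it is positive at $\gamma_0$.

Suppose that the event at $\gamma_0$ is a fuse. Then $s_i,s_j\ne-1$, as $k$ is covered afterwards. If its sign were $1$, then either $m\ne k$, and $k$ would be covered just before, or $m=k$, and the gap would vanish at $\gamma_0$. So the event is of type (a). Suppose instead that it is an un-fuse. Then $m$ is an end of the new block containing $k$, and neither end of this block has sign $-1$. As $k$ was not covered, the remaining one of $i,j$ has sign $-1$. So the event is of type (b), and its range contains $k$. This proves the claim.

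We assign the hit to this opening. Since $k$ is not covered just after a hit, an opening receives at most one hit of $k$. Also, no opening with $k$ strictly inside its range occurs in $(\gamma_0,\gamma']$.

\emph{Step 3: supporting lines.} For a set $I\ni k$ of indices, call $k$ \emph{exposed in $I$} at time $\gamma$ if some line through $k^+$ lies weakly below $l^+$ for all $l\in I$. The times at which this holds form an interval, because the gate ends are affine in $\gamma$ and we can take convex combinations of the lines.

If a hit of $k$ is assigned to an opening with range $(a,b)$, then $k$ is exposed in $\{a+1,\dots,b-1\}$ at the time of the hit. To see this, let $\ell$ be the line that contained the string over $[a,b]$ at the opening. By observation 1, it still meets gates $a,\dots,b$ at the time of the hit. Let $\ell'$ be the line of the block containing $k$ at that time. It passes through $k^+$. Take $a<l<k$, the case $k<l<b$ being symmetric. If no corner in $(l,k)$ has sign $-1$, then the string is convex on $[l,k]$, and $\ell'(l)\le w_l$. Otherwise, let $m$ be the last such corner. The string is convex on $[m,k]$ and passes through $m^-$, so
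\[
\ell'(m)\le w_m\le\ell(m),\qquad\text{while}\qquad\ell'(k)\ge\ell(k).
\]
Hence $\ell'(l)\le\ell(l)$. In both cases, $\ell'$ lies weakly below $l^+$.

\emph{Step 4: counting.} A \emph{dyadic interval} is a set $\{uL,\dots,uL+L-1\}$, with $u$ an integer and $L$ a power of two. For an opening with range $(a,b)$, partition $\{a+1,\dots,b-1\}$ into its maximal dyadic intervals. There are at most two of each length. We say that the opening \emph{uses} these intervals.

Fix a dyadic interval $I$, and let $\gamma_1<\gamma_2<\cdots$ be the times of the openings that use it. Let $K_r$ be the set of $k\in I$ that have a hit assigned to the $r$th of them. By Step 2, this hit occurs after $\gamma_r$, and before $\gamma_{r+1}$ if the latter exists. Remove each $k$ from the first and from the last set $K_r$ that contain it, and call the remaining sets $K_r'$. This discards at most $2|I|$ hits.

We claim that each non-empty $K'_r$ is almost convex. By Step 3, every $k\in K'_r$ is exposed in $I$ at some time before $\gamma_r$ and at some time after $\gamma_{r+1}$, and hence at both $\gamma_r$ and $\gamma_{r+1}$. So $Y+\gamma_r\alpha$ and $Y+\gamma_{r+1}\alpha$ are convex on $K'_r$. Since $w_k(\gamma_r)$ is affine in $k\in I$, the functions
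\[
g(k)=\frac{Y_k+\gamma_r\alpha_k-w_k(\gamma_r)}{\gamma_{r+1}-\gamma_r}
\qquad\text{and}\qquad
g(k)+\alpha_k=\frac{Y_k+\gamma_{r+1}\alpha_k-w_k(\gamma_r)}{\gamma_{r+1}-\gamma_r}
\]
are convex on $K'_r$. Theorem \ref{th:string} gives $g\ge0$. If $\gamma'\in(\gamma_r,\gamma_{r+1})$ is the time of the hit of $k$, then $Y_k+\gamma_r\alpha_k\le Y_k+\gamma'\alpha_k=w_k(\gamma')$, and \eqref{eq:lip} gives $g(k)\le\|\alpha\|_\infty$. This proves the claim, so $|K'_r|\le\kappa(|I|)$.

For each length $L$, we discarded at most $2n\le2n\kappa(L)$ hits. Each of the at most $3n$ openings keeps at most $2\Sigma$ hits. The total is at most $8n\Sigma$.
\end{proof}

The longest convex chain among $n$ uniform random points has size of order $n^{1/3}$, and it lies close to a parabola \cite{AB}. This is the source of the exponent in the next theorem, and of the parabola in Theorem \ref{th:random_lower}. We prove the estimates that we need directly.

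\begin{theorem}\label{th:random_upper}
There is an absolute constant $C$ with the following property. If $\alpha_1,\dots,\alpha_{n-1}\in[0,1]$ are independent and have densities at most $\phi$, then, with probability at least $1-n^{-2}$,
\[
T_{\max}(\alpha)\le C\phi^{1/3}n^{4/3}.
\]
\end{theorem}

\begin{proof}
Note that $\phi\ge1$, and that the weights are almost surely positive. For indices $k_0<\dots<k_{m+1}$, let $d_r=k_{r+1}-k_r$ and $\sigma_r=(\alpha_{k_{r+1}}-\alpha_{k_r})/d_r$. Call this set of indices \emph{$d$-flat} if it lies within $d$ consecutive integers and
\[
\sum_{r=1}^m|\sigma_r-\sigma_{r-1}|\le6/d.
\]
Initial parts of a $d$-flat set are $d$-flat.

Fix $m+2$ indices within $d$ consecutive integers, and condition on $\alpha_{k_0}$ and $\alpha_{k_1}$. The vector $(\sigma_r-\sigma_{r-1})_{r=1}^m$ is the image of $(\alpha_{k_2},\dots,\alpha_{k_{m+1}})$ under a triangular affine map with diagonal entries $1/d_r$. So its density is at most $\prod_{r=1}^m\phi d_r\le(\phi d/m)^m$. The $\ell_1$ ball of radius $6/d$ in $\mathbb{R}^m$ has volume $(12/d)^m/m!$. There are at most $n^2\binom dm$ choices for the indices. Hence a $d$-flat set of size $m+2$ exists with probability at most
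\[
n^2\binom dm\Big(\frac{\phi d}{m}\Big)^m\frac{(12/d)^m}{m!}\le n^2\Big(\frac{12e^2\phi d}{m^3}\Big)^m.
\]
For $m=m_d=\lceil6(\phi d)^{1/3}+5\log_2n\rceil$, this is at most $n^22^{-m}\le n^{-3}$. So, with probability at least $1-n^{-2}$, for every $d\in[n]$, every $d$-flat set has at most $m_d+1$ elements. Assume that this holds.

Let $K$ be an almost convex set within $L$ consecutive integers, with associated function $g$, and let $d\le L$ be a power of two. Consider the points of $K$ whose distance to the nearer of $\min K$ and $\max K$ is in $[d,2d)$. They form two sets, each within $d$ consecutive integers. The functions $g$ and $g+\alpha$ are convex on $K$, with values in $[0,1]$ and $[0,2]$. So, along each of the two sets, their slopes are non-decreasing and lie in $[-1/d,1/d]$ and $[-2/d,2/d]$ respectively. The slopes of their difference $\alpha$ thus have total variation at most $6/d$, and both sets are $d$-flat. Summing over $d$,
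\[
\kappa(L)\le2+2\sum_{d=1,2,4,\dots\le L}(m_d+1)=\mathcal{O}\big((\phi L)^{1/3}+\log^2n\big).
\]
Therefore $\sum_L\kappa(L)=\mathcal{O}((\phi n)^{1/3}+\log^3n)=\mathcal{O}((\phi n)^{1/3})$, and Theorem \ref{th:kappa} completes the proof.
\end{proof}

$\bullet$ For the matching lower bound, Theorem \ref{th:attained} is not enough, since random weights are convex only along a sparse subsequence. We therefore make all the oscillations happen in a very short time window, during which the unwanted gates do not touch the string.

\begin{theorem}\label{th:chain}
Let the weights be positive, and let $\alpha$ be non-decreasing and convex on $K=\{k_0<\dots<k_N\}\subseteq[n-1]$, where $N\ge1$. Let $J\subseteq\{k_N+1,\dots,n-2\}$ contain no two consecutive integers. Suppose that, for each $j\in J$, the point $(j,\alpha_j)$ is strictly above the line through $(k_{N-1},\alpha_{k_{N-1}})$ and $(k_N,\alpha_{k_N})$. Then $T_{\max}(\alpha)\ge n+2N|J|$.
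\end{theorem}

\begin{proof}
Let $S=|J|$, $P=K\cup J$ and $Q=\{j+1:j\in J\}$. List $J\cup Q$ as $j_1<\dots<j_{2S}$, so that $j_r\in J$ for odd $r$ and $j_r\in Q$ for even $r$. For a large $M$, put
\[
z_0=M^{4S},\qquad z_k=k^2\;\;(k\in K),\qquad z_{j_r}=(-1)^rM^{2r}\;\;(r\in[2S]),
\]
and $z_l=0$ for all other $l$. Then, for a small $\epsilon>0$, define the input by
\[
Y_l=\epsilon z_l+\begin{cases}-\alpha_l&l\in P,\\ \alpha_l&l\in Q,\\ 0&\text{otherwise.}\end{cases}
\]
Fix $r\in[2S]$, let $t=M^{2r-1}$, and consider the time $\gamma=1+\epsilon t$. For $\epsilon=0$, the string would be $w=0$. Among gates $1,\dots,n-1$, it would touch only the upper ends in $P$ and the lower ends in $Q$. By continuity, for small $\epsilon$ it touches no other end of these gates. So $u=w/\epsilon$ has the following properties.
\begin{itemize}[leftmargin=*]
\item On $P$, $u_l\le z_l+t\alpha_l$. A corner of sign $1$ lies in $P$ and gives equality.
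\item On $Q$, $u_l\ge z_l-t\alpha_l$. A corner of sign $-1$ lies in $Q$ and gives equality.
\end{itemize}
Moreover, $t\ge M$, $u_0=z_0\ge Mt$, $z_{j_r}=(-1)^rMt$, and $|z_{j_q}|\le t/M$ for $q<r$.

\emph{If $r$ is odd, the string passes through the interior of gates $k_1,\dots,k_N$.} Let $c=k_0^2+t\alpha_{k_0}>0$. Then $u_{k_0}\le c$ and $u_{j_r}\le t(\alpha_{j_r}-M)<0$. If the maximum of $u$ on $[k_0,j_r]$ exceeded $c$, its last maximizer would be an interior corner of sign $-1$, and so some $j_q\in Q$ with $q<r$. But there $u_{j_q}\le t(1/M-\alpha_{j_q})<0$. Hence $u_k\le c<k^2+t\alpha_k$ for $k=k_1,\dots,k_N$.

\emph{If $r$ is even, $k_1,\dots,k_N$ are corners of sign $1$.} Let $k=k_p$ with $p\ge1$, and let $\lambda$ be the affine function that agrees with $\alpha$ at $k_{p-1}$ and $k_p$. By the hypotheses, $\lambda\le\alpha$ on $K$ and $\lambda<\alpha$ on $J$. The function
\[
\psi(l)=u_l-t\lambda(l)-(2kl-k^2)
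\]
differs from $u$ by an affine function. It satisfies $\psi(k)\le0$. For large $M$, it is positive at $0$ and at $j_r$, since $u_0\ge Mt$ and $u_{j_r}\ge t(M-\alpha_{j_r})$. So its last minimizer $l$ on $[0,j_r]$ is an interior corner of sign $1$, with $\psi(l)\le0$. If $l\in J$, then $\psi(l)\ge t(\alpha_l-\lambda(l)-1/M)-2n^2>0$ for large $M$, which is impossible. So $l\in K$, and $\psi(l)\ge(l-k)^2$ forces $l=k$.

Both conclusions persist under small perturbations, so they hold for some generic input. For this input, each of $k_1,\dots,k_N$ un-fuses between the times with $r=2q-1$ and $r=2q$, for every $q\in[S]$. Hence $U\ge NS$, and \eqref{eq:count} applies.
\end{proof}

\begin{remark}
Take $\alpha_k=1$ for $1\le k\le n/2$ and $\alpha_k=1+\delta$ for $n/2<k<n$, with any $\delta>0$. Theorem \ref{th:chain}, with $K=[\lfloor n/2\rfloor]$, gives $T_{\max}(\alpha)\ge n^2/4-\mathcal{O}(n)$. So weights that take two values, and are arbitrarily close to those of 1FL, already allow a quadratic path.
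\end{remark}

\begin{theorem}\label{th:random_lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le\phi\le n^2$, and let
\[
\alpha_k=(1-1/\phi)(k/n)^2+\xi_k/\phi,\qquad k\in[n-1],
\]
with $\xi_k$ independent and uniform on $[0,1]$. Then, with probability at least $1-e^{-cn^{1/3}}$,
\[
T_{\max}(\alpha)\ge c\,\phi^{1/3}n^{4/3}.
\]
\end{theorem}

These weights satisfy the hypotheses of Theorem \ref{th:random_upper}. For $\phi=1$, they are uniform on $[0,1]$.

\begin{proof}
Let $\rho_k=(k/n)^2$, so that $\alpha_k-\rho_k=(\xi_k-\rho_k)/\phi$. Put $d=\lfloor(n^2/\phi)^{1/3}\rfloor$ and $\eta=d^2/(2n^2)$. Then $1\le d\le n^{2/3}$ and $1/(16d)\le\phi\eta\le1/2$. Call $k\le n/4$ \emph{good} if $\rho_k\le\alpha_k\le\rho_k+\eta$. This has probability $\phi\eta$.

In $[1,n/4]$, choose $\lfloor n/(8d)\rfloor$ groups of $d$ consecutive integers, separated by gaps of $d$ integers. Independently, each group contains a good index with probability at least $1-e^{-1/16}$. Form $K$ by taking one good index from each group that has one. Let $J$ be the set of even $j\in[n/2,3n/4]$ with $\alpha_j\ge\rho_j$. Each even $j$ in this interval qualifies with probability at least $7/16$. Since $n/d\ge(\phi n)^{1/3}$, Chernoff's bound gives $|K|=\Omega((\phi n)^{1/3})$ and $|J|=\Omega(n)$, except with probability $e^{-\Omega(n^{1/3})}$.

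If $i<k$ are in $K$, then $\alpha_k\ge\rho_k\ge\rho_i+d^2/n^2>\alpha_i$. If also $j>k$ is in $K\cup J$, then $j-k\ge d$, and
\[
\Delta_{ikj}(\alpha)\ge\Delta_{ikj}(\rho)-\eta=\frac{(k-i)(j-k)}{n^2}-\eta>0.
\]
So $K$ and $J$ satisfy the hypotheses of Theorem \ref{th:chain}, which gives the bound.
\end{proof}

\section{Numerical example}

Take $n=4$, $(\alpha_1,\alpha_2,\alpha_3)=(1,4,9)$ and $y=(0,-1,9,-91)$. The signs $(s_1,s_2,s_3)$ start at $(-,+,-)$. Solving $h(\gamma)=0$ exactly, one event after another, gives
\[
\begin{array}{c|ccccccccc}
\gamma&\frac16&\frac12&\frac58&\frac23&\frac43&5&\frac{50}7&8&\frac{83}4\\[2pt]\hline
\text{new signs}&0{+}{-}&{+}{+}{-}&{+}0{-}&00{-}&{-}0{-}&{-}{-}{-}&{-}{-}0&{-}00&000
\end{array}
\]
There are $10=(4-1)^2+1$ segments. The un-fuses at $\gamma=\frac12,\frac43,5$ split the blocks $(0,2)$, $(0,3)$ and $(1,3)$, which are the three valleys of $\alpha$.

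\section{Future work}

The longest path of W1FL has exactly $(n-1)^2+1$ segments. For independent weights with densities at most $\phi\le n^2$, the tight bound over all inputs is of order $\phi^{1/3}n^{4/3}$.

We leave two questions open. The first is to determine the order of $T_{\max}(\alpha)$ for each individual $\alpha$, for which Theorems \ref{th:upper}, \ref{th:kappa} and \ref{th:chain} give only upper and lower bounds. The second concerns precision. The inputs in Theorem \ref{th:chain} involve exponentially separated scales, and we do not know whether the exponent $4/3$ can be reached with inputs of $\mathcal{O}(\log n)$ bits per entry.

\clearpage

\noindent{\bf\large Supplementary Material}

\section{Proof of Theorem \ref{th:string}}

\begin{proof}
By the subgradient optimality condition, $x$ minimizes \eqref{eq:w1fl} if and only if there are $\theta_0,\dots,\theta_n\in[-1,1]$, with $\theta_k=s_k$ whenever $s_k\ne0$, such that
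\[
x_k-y_k=\gamma(\alpha_k\theta_k-\alpha_{k-1}\theta_{k-1})\qquad\text{for all }k\in[n].
\]
Taking partial sums, and using $\alpha_0=0$, these equations are equivalent to $w_k-Y_k=\gamma\alpha_k\theta_k$ for all $k$.
\end{proof}

\section{Technical lemmas}

\begin{lemma}\label{le:semicontinuous}
The minimizer $x^*$ is jointly continuous in $(\gamma,\alpha,y)$. Moreover, $T(\alpha',y')\ge T(\alpha,y)$ for all $(\alpha',y')$ with $\alpha'\ge0$ that are close enough to $(\alpha,y)$.
\end{lemma}

\begin{proof}
Comparison with $x=0$ gives $\|x^*-y\|_2\le\|y\|_2$. So, along a convergent sequence of parameters, the minimizers are bounded. Since the objective is jointly continuous, each of their limit points minimizes the limiting objective, whose minimizer is unique. This proves continuity.

Around each of the $T-1$ points $\gamma_c$ where the path changes slope, choose a closed interval $[\gamma_c-\delta,\gamma_c+\delta]\subset(0,\infty)$, with these intervals disjoint. Then $x^*(\gamma_c-\delta)-2x^*(\gamma_c)+x^*(\gamma_c+\delta)\ne0$. By continuity, this remains true for nearby $(\alpha',y')$, whose path therefore changes slope inside each interval.
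\end{proof}

\begin{lemma}\label{le:generic}
Fix positive weights. For every $y$ outside a finite union of hyperplanes, consecutive entries of $y$ differ, the signs change at finitely many times $\gamma>0$, and each change has the form given in observation 2.
\end{lemma}

\begin{proof}
We have
\[
\Delta_{ikj}(Y)=\bar f\,(y_{k+1}+\dots+y_j)-f\,(y_{i+1}+\dots+y_k).
\]
These linear forms in $y$ are non-zero, and those of different triples are not proportional. Exclude the hyperplanes on which one of them vanishes. Then consecutive entries of $y$ differ. Also, each function \eqref{eq:h}, for any triple and any choice of $s_i,s_j,s$, has at most one root, and is not constant if it has one. If two such functions $\Delta+\gamma c$ and $\Delta'+\gamma c'$, with different triples, have a common root, then $c,c'\ne0$ and $c'\Delta=c\Delta'$. This is a non-trivial linear condition on $y$. Exclude these finitely many hyperplanes as well.

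Call $k\in[n-1]$ \emph{critical} at time $\gamma>0$ if $s_k=0$ and the string passes through an end $k^s$ of gate $k$. In that case $h(\gamma)=0$, where $(i,j)$ is the block containing $k$. So only finitely many times have a critical index, and none has two.

The sign of an index that is not critical is locally constant in $\gamma$. Indeed, by continuity, a non-zero sign persists, and so does passing through the interior of a gate, which forces the sign to be zero.

Finally, consider times near one at which $k$ is critical. All other signs are constant, and $s_k\in\{0,s\}$, because gate $k$ has positive length. The value $h(\gamma)$ is the height above $k^s$ of the chord from $(i,w_i)$ to $(j,w_j)$. If $s_k=0$, this chord is part of the string and meets gate $k$, so $sh\le0$. If $s_k=s$, the string has a strict bend of sign $s$ at $k^s$, so $sh>0$. Hence $s_k=s$ exactly where $sh>0$.
\end{proof}

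\end{document}
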